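\documentclass[a4paper,10pt]{article}
\usepackage{amsmath,amssymb,amsthm,geometry}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\prb}[1]{\mathbb{P}\left(#1\right)}
\newcommand{\sprod}[1]{\langle #1\rangle}
\newcommand{\minf}{m_{\mathrm{inf}}}
\DeclareMathOperator{\alt}{alt}
\DeclareMathOperator{\sign}{sign}

\title{\bfseries Recovery of Binary and Box-Constrained Signals\\ with Optimal Measurement Matrices}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine the best phase transition that any measurement matrix can have for box-constrained recovery of a signal $x\in[0,1]^N$. It lies at the harmonic mean of $\|x\|_0$ and $\|\one-x\|_0$. For binary signals with $k$ ones this is $2k(N-k)/N$, and no other convex constraint set recovers almost all of them from asymptotically fewer measurements. In the proportional regime, we attain the optimal transition with $0/1$-matrices, and with noise sensitivity of optimal order. For very sparse binary signals, we construct $0/1$-matrices with which box-constrained least squares reaches the information-theoretic limit of pooled measurements, including the leading constant.
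\end{abstract}

\section{Introduction}

In compressed sensing, a vector $x_0\in\R^N$ is to be reconstructed from $m<N$ linear measurements $b=Ax_0+n$, where $n$ is noise. This requires prior knowledge about $x_0$. The classical assumption is \emph{sparsity}, for which \cite{FR} is a standard reference.

Often the entries of $x_0$ also obey known bounds, say $x_0\in[0,1]^N$. The activity pattern of a set of transmitters and the set of defective items in a pooled test are even \emph{binary}. Two standard programs use this information:
\begin{align}
&\min \|z\|_1 \quad\text{subject to}\quad Az=b,\quad z\in[0,1]^N, \tag{$P_{\mathrm{bin}}$}\label{Pbin}\\
&\min \|Az-b\|_2 \quad\text{subject to}\quad z\in[0,1]^N. \tag{$P_{\mathrm{LS}}$}\label{LS}
\end{align}

\begin{definition}
A matrix $A\in\R^{m,N}$ \emph{recovers} $x\in[0,1]^N$ if $x$ is the only $z\in[0,1]^N$ with $Az=Ax$.
\end{definition}

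If $A$ recovers $x$, both programs return $x$ from noiseless data. Conversely, if $x$ is the unique solution of \eqref{Pbin}, then $A$ with an additional row of ones recovers $x$. When the matrix may be chosen, the two programs therefore differ by at most one measurement.

Flinth and Keiper \cite{FK} showed that a very simple change of the matrix, adding a constant to its entries, improves the recovery of binary signals. This raises the question of how much can be gained by choosing the matrix well, and how much of that gain is available with entries $0$ and $1$. We first recall the relevant earlier work, together with the results that our proofs use.

\subsection{Random Measurement Matrices}

For a Gaussian matrix and a binary signal with $k$ ones, the phase transition of \eqref{Pbin} is at
\[
\Delta_{\mathrm{bin}}(k)=\inf_{t\ge0}\left\{k\,\mathbb{E}(t-g)_+^2+(N-k)\,\mathbb{E}(g-t)_+^2\right\},\qquad g\sim\mathcal N(0,1),
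\]
see \cite{Sto,KKLP}. For $k=o(N)$, this is asymptotic to $2k\log(N/k)$. The \emph{biased} matrices of \cite{FK} have independent bounded entries with positive mean, the main example being $0/1$-Bernoulli matrices. They recover the signal once $m\gtrsim\min(k,N-k)\log N$, and the error of \eqref{LS} is then at most of order $\sqrt{\min(k,N-k)/m}\,\|n\|_2$. Structured biased matrices are treated in \cite{Kei}, and a replica analysis of the bias is given in \cite{DO}.

We will need two facts on a matrix $G\in\{-1,1\}^{r,s}$ of independent uniform signs, see \cite{LPRT}. First, $\|G\|\le C\sqrt{r+s}$ with probability at least $1-2e^{-(r+s)}$, where $C$ is absolute. Second, for every $\eta>0$ there is $c>0$ such that
\begin{equation}\label{eq:smin}
\prb{\|Gw\|_2\ge c\sqrt r\,\|w\|_2\text{ for all }w\in\R^s}\ge1-2e^{-cr}\qquad\text{whenever } r\ge(1+\eta)s .
\end{equation}

\subsection{Reconstruction of Nonnegative Signals}

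For nonnegative signals, it is known that designed matrices beat Gaussian ones. Donoho and Tanner \cite{DT05} related recoverable supports to faces of polytopes. They deduced that the \emph{Vandermonde matrix}
\[
V_{m,N}=[\,j^{\,i}\,]_{0\le i<m,\ 1\le j\le N}
\]
identifies all nonnegative $k$-sparse vectors if $m\ge2k+1$. The corresponding polytopes are extremal.

\begin{theorem}[Upper Bound Theorem \cite{McM}]\label{thm:UBT}
Let $s>d$. A $d$-dimensional polytope with at most $s$ vertices has no more faces of any given dimension than the convex hull of $s$ distinct points on the curve $t\mapsto(t,t^2,\dots,t^d)$.
\end{theorem}

\subsection{Reconstruction of Binary Signals}

A matrix with $m\le N$ rows is in \emph{general position} if any $m$ of its columns $a_1,\dots,a_N$ are linearly independent. By Schl\"afli's formula \cite{Cov}, the hyperplanes $a_i^\perp$ then cut $\R^m$ into
\begin{equation}\label{eq:Schlaefli}
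2\sum_{i=0}^{m-1}\binom{N-1}{i}
\end{equation}
regions. This is also the number of binary signals that $A$ recovers, see \cite{DT10}. So all such matrices recover equally many binary signals, and design can only influence which ones. For low-frequency Fourier measurements, Mao \cite{Mao} showed that signals with few jumps are recovered.

Counting the recovered signals with a given number of ones is a form of the $k$-set problem of discrete geometry. Eckhoff, Linhart and Welzl conjectured an extension of Theorem \ref{thm:UBT} to this setting, which Wagner \cite{Wag} proved up to a constant factor; see \cite{SW1,SW2} for recent work. These are the results closest to our lower bound, and a bound of the same first order could probably be extracted from \cite{Wag}. We take a more direct route. Mart\'inez-Sandoval and Padrol \cite{MP} determined the least dimension in which \emph{all} sums of $k$ columns can be in convex position. It is $2k$ if $k\ge2$ and $N\ge2k+2$.

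If $A$ has entries $0$ and $1$, the problem is called quantitative group testing. Here every decoder needs asymptotically at least
\[
\minf=\frac{2k\log(N/k)}{\log k}
\]
measurements \cite{Dja}. For $k=N^\theta$ with $0<\theta<1$, exhaustive search attains this bound \cite{GHKL,FL}. Hahn-Klimroth and M\"uller \cite{HM} came within a constant factor of it in polynomial time, using a decoder tailored to their matrix.

\subsection{Main results}

Nothing is assumed about the order of the entries of $x_0$. We therefore measure the quality of a matrix by the fraction $\pi_A(x_0)$ of the rearrangements of $x_0$ that it recovers. This is also the probability that $x_0$ is recovered after the columns of $A$ are permuted at random. No random matrix can guarantee a probability larger than $\max_A\pi_A(x_0)$ for every rearrangement.

The decisive quantity is the harmonic mean of the sparsities of $x_0$ and of its mirror image,
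\[
H(x_0)=\frac{2\,\|x_0\|_0\,\|\one-x_0\|_0}{\|x_0\|_0+\|\one-x_0\|_0}.
\]

\begin{theorem}[Simplified version of Theorem \ref{thm:law}]\label{thm:s1}
Fix $p\in(0,1)$ and let $x_0\in[0,1]^N\setminus\{0,\one\}$. The least number of rows of a matrix $A$ with $\pi_A(x_0)\ge p$ is
\[
H(x_0)+O_p\big(\sqrt{H(x_0)}\big).
\]
\end{theorem}

For binary signals with $k$ ones, the optimal phase transition is thus the parabola
\[
m=\frac{2k(N-k)}{N}.
\]
At $k=0.1N$ it gives $0.18N$, against $\Delta_{\mathrm{bin}}\approx0.26N$. At $k=0.01N$ it gives about $0.02N$, against $0.05N$. The theorem also covers larger alphabets. It interpolates between two classical cases: signals with equally many zeros and ones \cite{DT10}, and signals with no entry equal to one, where it reduces to Theorem \ref{thm:UBT}.

One might hope to get below the parabola by adapting the convex program to the matrix. So consider
\begin{equation}\label{Pf}
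\min f(z)\quad\text{subject to}\quad Az=b,\quad z\in\mathcal C, \tag{$P_{f,\mathcal C}$}
\end{equation}
where $f$ and $\mathcal C$ may depend on $A$ and $k$.

\begin{theorem}[Simplified version of Theorem \ref{thm:convex}]\label{thm:s2}
Let $\mathcal C\subset\R^N$ be any convex set, and let $f$ be convex and either separable or permutation invariant. If $k\le N/2$ is large and $m\le(1-\varepsilon)2k(N-k)/N$, then \eqref{Pf} fails on at least a fraction $\beta(\varepsilon)>0$ of the binary signals with $k$ ones.
\end{theorem}

The upper bound in Theorem \ref{thm:s1} uses Vandermonde matrices, which are extremely ill-conditioned. Our next result shows that, in the proportional regime, neither $0/1$-entries nor robustness to noise move the transition.

\begin{theorem}[Simplified version of Theorem \ref{thm:robust}]\label{thm:s3}
For $\delta,\varepsilon\in(0,1)$ and large $N$, there is a random $0/1$-matrix with at most $(\delta+\varepsilon)N$ rows and the following property. If $H(x_0)\le\delta N$, then with high probability every solution $x_*$ of \eqref{LS}, for every noise vector $n$, satisfies
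\[
\|x_*-x_0\|_2\le \frac{C(\delta,\varepsilon)}{\sqrt N}\,\|n\|_2 .
\]
\end{theorem}

The order $N^{-1/2}$ is the best possible for a $0/1$-matrix. Indeed, choose $w=\pm e_1/2$ with $x_0+w\in[0,1]^N$, and let $n=Aw$. Then $x_0+w$ solves \eqref{LS}, and $\|w\|_2\ge\|n\|_2/\sqrt m$.

Finally, we treat $0/1$-matrices at all sparsity levels. Let $m_{0/1}(N,k)$ be the least number of rows of a $0/1$-matrix that recovers at least half of the binary signals with $k$ ones.

\begin{theorem}[Simplified version of Theorem \ref{thm:sparse}]\label{thm:s4}
Let $k\to\infty$ and $k\le N/2$. Then
\[
(1-o(1))\,\minf\le m_{0/1}(N,k)\le(1+o(1))\,(\minf+4k).
\]
In particular, $m_{0/1}(N,k)\sim\minf$ if $k=N^{o(1)}$. If $k/N^{4/5}\to\infty$, then $m_{0/1}(N,k)\sim 2k(N-k)/N$.
\end{theorem}

This improves the number of measurements in \cite{FK} by a factor of order $\log k$, with the same decoder and the same two matrix entries. For $k=N^{o(1)}$, no $0/1$-matrix and no decoder do better to first order, even with unlimited computing time.

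\begin{remark}
Some limitations should be stated. The constant in Theorem \ref{thm:s3} grows very quickly as $\varepsilon\to0$. Theorem \ref{thm:s4} concerns noiseless data, and it leaves the leading constant open for $k=N^\theta$ with $0<\theta\le4/5$.

In Theorem \ref{thm:s2}, some condition on $f$ is necessary. Let $a=(1,2,\dots,2^{N-1})$ and $\mathcal C=[0,1]^N$, and let $f(z)$ be the minimum of $\mathbb E\sprod{a,X}^2$ over random binary vectors $X$ with mean $z$. Then $f$ is convex and $f(z)\ge\sprod{a,z}^2$, with equality exactly for binary $z$. So the single measurement $\sprod{a,x_0}$ suffices, with the combinatorial problem hidden in $f$.
\end{remark}

Section \ref{sec:tools} develops the tools for designing matrices, and Section \ref{sec:main} contains the precise theorems and their proofs. We write $[N]=\{1,\dots,N\}$, and $\one$ for an all-one vector or matrix. For $U\subset[N]$, $A_U$ and $x_U$ denote the restrictions to the columns and entries in $U$. Logarithms are natural, and $0^0=1$.

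\section{Utilizing the Freedom in the Measurement Matrix}\label{sec:tools}

For $x\in[0,1]^N$, put $\sigma_i(x)=1$ if $x_i=0$, $\sigma_i(x)=-1$ if $x_i=1$, and $\sigma_i(x)=0$ otherwise. The \emph{type} $\tau(x)=(\tau_0,\tau_1,\tau_*)$ counts the entries of these three kinds. The cone of feasible directions at $x$ is
\[
T_x=\{w\in\R^N:\ \sigma_i(x)\,w_i\ge0\text{ for all }i\}.
\]
The following criterion is standard. Its binary case can be found in \cite{FK}.

\begin{proposition}\label{prop:equiv}
For $A\in\R^{m,N}$ and $x\in[0,1]^N$, the following are equivalent.
\begin{enumerate}
\item[(i)] $A$ recovers $x$.
\item[(ii)] $\ker A\cap T_x=\{0\}$.
\item[(iii)] $A$ recovers $\one-x$.
\end{enumerate}
If $m<N$ and $A$ is in general position, they are also equivalent to
\begin{enumerate}
\item[(iv)] $\sign(A^Tv)=\sigma(x)$ for some $v\ne0$.
\end{enumerate}
\end{proposition}

\begin{proof}
The cone $T_x$ consists of the nonnegative multiples of the vectors $z-x$ with $z\in[0,1]^N$, and $T_{\one-x}=-T_x$. So (i), (ii) and (iii) are equivalent.

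Assume (ii), and write $\sigma=\sigma(x)$. Since $m<N$, we have $\sigma\neq0$. By (ii), the convex hull of $\{\sigma_ia_i:\sigma_i\ne0\}$ misses the span of $\{a_i:\sigma_i=0\}$. Separation gives a functional $v$ that is positive on the hull and zero on the span, which is (iv).

Assume (iv), and let $w\in\ker A\cap T_x$. From $\sprod{A^Tv,w}=0$ we see that $w$ is supported on $\{i:\sigma_i=0\}$. By general position this set has fewer than $m$ elements, and so $w=0$.
\end{proof}

Three consequences of (ii) will be used repeatedly. Recovery depends only on $\sigma(x)$. It is preserved under small perturbations of $A$, by compactness. And if $A$ recovers $x$, then $A_U$ recovers $x_U$.

\subsection{Using Vandermonde Matrices}

Let $\alt(x)$ be the greatest length of a sequence $i_1<i_2<\dots$ along which the conditions $x_i<1$ and $x_i>0$ hold alternately, starting with either one. The next lemma is the classical sign-change property of Vandermonde matrices; compare \cite{DT05,Mao}.

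\begin{lemma}\label{lem:vdm}
$V_{m,N}$ recovers $x$ if and only if $\alt(x)\le m$.
\end{lemma}

\begin{proof}
A nonzero $w\in\ker V_{m,N}$ has at least $m$ sign changes. Otherwise some polynomial $P$ of degree less than $m$ would have the sign of $w$ on its support, contradicting $\sum_jP(j)w_j=0$. If also $w\in T_x$, then $w_i>0$ implies $x_i<1$, and $w_i<0$ implies $x_i>0$. Hence $\alt(x)>m$.

Conversely, any $m+1$ indices support a nonzero kernel vector $w$, whose signs must alternate. If these indices witness $\alt(x)>m$, then $w$ or $-w$ lies in $T_x$.
\end{proof}

The harmonic mean appears when $\alt$ is computed for a random signal. Given a nonzero $\tau\in[0,\infty)^3$, take independent Poisson processes on $[0,\infty)$ with rates $\tau_0,\tau_1,\tau_*$, and label their points $0$, $1$ and $1/2$, respectively. Reading the labels in $[0,1]$ from left to right gives the \emph{Poisson signal} $\xi$ with parameter $\tau$.

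The type of $\xi$ has independent Poisson components with means $\tau$. Given its type, $\xi$ is in uniformly random order. Given its length, it has i.i.d.\ entries. The empty signal has $\alt=0$ and counts as recovered.

\begin{lemma}\label{lem:poisson}
Let $k=\tau_1+\tau_*$, $l=\tau_0+\tau_*$ and $H=2kl/(k+l)$. For integers $m\ge1$,
\begin{align*}
\prb{\alt(\xi)\le m}&\le2\exp\Big(-\frac{(H-m)^2}{4H}\Big) &&\text{if } m\le H,\\
\prb{\alt(\xi)>m}&\le2\exp\Big(-\frac{(m-1-H)^2}{4m}\Big) &&\text{if } m\ge H+1.
\end{align*}
\end{lemma}

\begin{proof}
If $kl=0$, then $\alt(\xi)\le1$ and there is nothing to prove. Otherwise, pick the first point with label less than $1$, then the next point with label greater than $0$, and so on. Let $R$ be the number of points picked in $[0,1]$. This greedy choice is optimal among the sequences that start with the first condition, so $R\le\alt(\xi)\le R+1$.

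The waiting times are independent exponential variables, with rates $l$ and $k$ in turn. Pick number $2j$ thus occurs at time $\Gamma/l+\Gamma'/k$, where $\Gamma$ and $\Gamma'$ are sums of $j$ standard exponential variables. Put $\lambda=H/2$, so that $\lambda/l+\lambda/k=1$. If $R<2j$, one of $\Gamma,\Gamma'$ exceeds $\lambda$. If $R\ge2j$, one of them is at most $\lambda$. For a Poisson variable $Y$ with mean $\lambda$, this gives
\[
\prb{R<2j}\le2\,\prb{Y<j},\qquad \prb{R\ge2j}\le2\,\prb{Y\ge j}.
\]
Taking $j=\lfloor m/2\rfloor+1$ and $j=\lfloor m/2\rfloor$, respectively, we get
\[
\prb{\alt(\xi)\le m}\le2\,\prb{Y\le m/2},\qquad \prb{\alt(\xi)>m}\le2\,\prb{Y\ge(m-1)/2}.
\]
Now apply the Chernoff bounds $\prb{Y\le\lambda-u}\le e^{-u^2/(2\lambda)}$ and $\prb{Y\ge\lambda+u}\le e^{-u^2/(2\lambda+2u)}$.
\end{proof}

\subsection{Using $0/1$-Matrices}

Enlarging the row space of a matrix preserves recovery. The following lemma uses this to replace integer weights by zeros and ones, at almost no cost in rows.

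\begin{lemma}\label{lem:sim}
Let $M\in\{0,1,\dots,\Lambda\}^{r,N}$ have at most one nonzero entry in each column, and let $q\ge\max(\sqrt r,\Lambda)$ be prime. Then there is a $0/1$-matrix $B$ with $q^2+\Lambda q$ rows whose row space contains that of $M$. In particular, $(1+o(1))r$ rows suffice if $r\to\infty$ and $\Lambda=o(\sqrt r)$.
\end{lemma}

\begin{proof}
After adding zero rows, index the rows of $M$ by the points of the plane $\mathbb F_q^2$. Index the rows of $B$ by these points and by the $\Lambda q$ lines with slopes $1,\dots,\Lambda$. Zero columns of $M$ give zero columns of $B$.

Suppose that column $j$ of $M$ has the entry $\mu_j>0$ in row $p_j$. Let $\mathcal L_j$ be the set of lines through $p_j$ with slopes $1,\dots,\mu_j$. For a line $\ell$, put $B_{\ell j}=1$ if $\ell\in\mathcal L_j$. For a point $p$, put $B_{pj}=1$ if $p\ne p_j$ and $p$ lies on a line of $\mathcal L_j$. All other entries are zero.

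The point $p_j$ lies on $\mu_j$ lines of $\mathcal L_j$, and every other point lies on at most one. Therefore
\[
M_{pj}=\sum_{\ell\ni p}B_{\ell j}-B_{pj}\qquad\text{for all }p\text{ and }j.
\]
The last claim follows because the least prime $q\ge\sqrt r$ is $(1+o(1))\sqrt r$.
\end{proof}

The idea of obtaining large weights from combinations of $0/1$-rows goes back to the coin-weighing matrices of Lindstr\"om \cite{Lin}. Bukh \cite{Buk} used incidences over finite fields in a related way, to build matrices of low rank with few distinct entries.

Our constructions will accordingly have two stages. We first measure many groups of coordinates with moderate integer weights, and then remove the weights with Lemma \ref{lem:sim}.

\section{Main Results}\label{sec:main}

The lower bounds in Theorems \ref{thm:s1} and \ref{thm:s2} rest on a comparison with the Vandermonde matrix. We write the probability of recovery as a nonnegative combination of face numbers of submatrices. This is in the spirit of the sampling method of Clarkson and Shor \cite{CS}, and related identities appear in \cite{SW2}.

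\begin{proposition}\label{prop:compare}
Let $x\in[0,1]^N$ have i.i.d.\ entries. Then, for every $A\in\R^{m,N}$,
\[
\prb{A\text{ recovers }x}\le\prb{V_{m,N}\text{ recovers }x}=\prb{\alt(x)\le m}.
\]
\end{proposition}

\begin{proof}
The equality is Lemma \ref{lem:vdm}. For the inequality we may assume $m<N$ and, after a small perturbation, that $A$ is in general position. Let $p_0,p_1,p_*$ be the probabilities of the three kinds of entries. By Proposition \ref{prop:equiv}(iii), we may assume $\gamma=p_0-p_1\ge0$.

For disjoint $I,Z\subset[N]$, let $\nu(I,Z)$ be the number of vectors $\sign(A^Tv)$, $v\ne0$, that are positive on $I$ and vanish exactly on $Z$. Use Proposition \ref{prop:equiv}(iv) and expand each factor $p_0=\gamma+p_1$. This gives
\begin{equation}\label{eq:expand}
\prb{A\text{ recovers }x}=\sum_{I,Z}\gamma^{|I|}\,p_*^{|Z|}\,p_1^{N-|I|-|Z|}\,\nu(I,Z).
\end{equation}
The terms with $I=\emptyset$ do not depend on $A$. They vanish for $|Z|\ge m$, and are otherwise given by \eqref{eq:Schlaefli}, applied in the subspace $\bigcap_{i\in Z}a_i^\perp$.

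Now let $I\ne\emptyset$. For $J\subset[N]\setminus I$, put
\[
C(I,J)=\{v\in\R^m:\ \sprod{a_i,v}>0\text{ for }i\in I,\ \sprod{a_i,v}=0\text{ for }i\in J\}.
\]
Write $[C]=1$ if the set $C$ is nonempty, and $[C]=0$ otherwise. We claim that
\begin{equation}\label{eq:cells}
\nu(I,Z)=\sum_{Z\subset J\subset[N]\setminus I}[C(I,J)].
\end{equation}
Let $C$ be a cone defined by prescribing the signs of some of the $\sprod{a_i,v}$, at least one of them nonzero, and let $j$ be a further index. If $C\ne\emptyset$, then $C$ is open in a subspace defined by fewer than $m$ of the equations. By general position, $a_j$ does not vanish on this subspace, so $\sprod{a_j,C}$ is an open interval. Whether or not this interval contains $0$,
\[
[C\cap\{\sprod{a_j,\cdot}>0\}]+[C\cap\{\sprod{a_j,\cdot}<0\}]=[C]+[C\cap a_j^\perp].
\]
This also holds for $C=\emptyset$. The number $\nu(I,Z)$ is a sum of such indicators over all choices of nonzero signs outside $I\cup Z$. Applying the identity to these indices one after another proves \eqref{eq:cells}.

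Insert \eqref{eq:cells} into \eqref{eq:expand}, sum over $Z\subset J$, and group the terms by $S=I\cup J$ and $j=|J|$. We obtain
\[
\prb{A\text{ recovers }x}=\mathrm{const}+\sum_{S\subset[N]}\ \sum_{j<|S|}\gamma^{|S|-j}\,(p_1+p_*)^j\,p_1^{N-|S|}\,F_j(A_S),
\]
where $F_j(A_S)$ counts the $j$-element sets $J\subset S$ with $C(S\setminus J,J)\ne\emptyset$. All weights are nonnegative. It remains to see that $V_{m,N}$ maximizes every $F_j(A_S)$.

If $|S|\le m$, then $F_j(A_S)=\binom{|S|}{j}$ for every $A$ in general position. So let $|S|>m$ and $F_j(A_S)>0$. A point of $C(S\setminus J,J)$ can be perturbed to a point $v_0\in C(S,\emptyset)$, because the columns indexed by $J$ are independent. After positive rescaling, the columns of $A_S$ lie in the hyperplane $\sprod{\cdot,v_0}=1$. Their convex hull is a simplicial $(m-1)$-polytope, and $F_j(A_S)$ is the number of its proper faces of dimension $j-1$, with $j=0$ counting the empty face. For $V_{m,N}$, the columns lie on the moment curve. Theorem \ref{thm:UBT}, which is trivial in dimensions $0$ and $1$, completes the proof.
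\end{proof}

\subsection{Precise Statement and Proof of Theorem \ref{thm:s1}}

\begin{theorem}\label{thm:law}
Let $x_0\in[0,1]^N$, $H=H(x_0)$ and $m\ge1$.
\begin{enumerate}
\item[(i)] If $m\le H$, then every $A\in\R^{m,N}$ satisfies
\[
\pi_A(x_0)\le16\exp\Big(-\frac{(H-m)^2}{4H}\Big).
\]
\item[(ii)] If $m\ge H+1$, then
\[
\pi_{V_{m,N}}(x_0)\ge1-16\exp\Big(-\frac{(m-1-H)^2}{4m}\Big).
\]
\end{enumerate}
\end{theorem}

\begin{proof}
Let $\xi$ be the Poisson signal with parameter $\tau=\tau(x_0)$. If the mean of a Poisson variable is an integer, it is also a median. Hence each of the componentwise inequalities $\tau(\xi)\le\tau$ and $\tau(\xi)\ge\tau$ has probability at least $1/8$.

(i) If $\xi$ has length $N'\le N$, choose a uniformly random $N'$-element set $U\subset[N]$. Let $E$ be the event that $N'\le N$ and $A_U$ recovers $\xi$. Conditioning on $N'$ and $U$, Proposition \ref{prop:compare} gives $\prb{E}\le\prb{\alt(\xi)\le m}$.

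Now condition on $\tau(\xi)=\tau'$, where $\tau'\le\tau$. The pair $(U,\xi)$ can then be generated as follows. Take a uniformly random rearrangement $x$ of $x_0$, select at random $\tau'_0$, $\tau'_1$ and $\tau'_*$ of its positions of the three kinds, and restrict $x$ to the selected set $U$. If $A$ recovers $x$, then $A_U$ recovers $x_U$. Hence $\prb{E}\ge\pi_A(x_0)/8$, and Lemma \ref{lem:poisson} gives the claim.

(ii) Given $\tau(\xi)\ge\tau$, a random subsequence of $\xi$ of type $\tau$ is in uniformly random order. Passing to a subsequence does not increase $\alt$. By Lemma \ref{lem:vdm},
\[
\tfrac18\big(1-\pi_{V_{m,N}}(x_0)\big)\le\prb{\alt(\xi)>m},
\]
and Lemma \ref{lem:poisson} applies again.
\end{proof}

Since $H(x_0)\ge1$ for $x_0\notin\{0,\one\}$, Theorem \ref{thm:s1} follows.

\subsection{Precise Statement and Proof of Theorem \ref{thm:s2}}

Let $\mathcal S_k$ be the set of binary signals with $k$ ones. A separable function $\sum_if_i(z_i)$ agrees on $\mathcal S_k$ with an affine function. A permutation invariant function is even constant there.

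\begin{theorem}\label{thm:convex}
Let $A\in\R^{m,N}$, let $\mathcal C\subset\R^N$ be convex, and let $f:\mathcal C\to\R$ be convex and agree on $\mathcal C\cap\mathcal S_k$ with an affine function. Let $\mathcal R$ be the set of $x\in\mathcal S_k$ that are the unique solution of \eqref{Pf} with $b=Ax$.
\begin{enumerate}
\item[(i)] If $\mathcal S_k\subset\mathcal C$, then a single matrix with $m+2$ rows recovers every $x\in\mathcal R$. So Theorem \ref{thm:law}(i), with $m+2$ in place of $m$, bounds $|\mathcal R|/|\mathcal S_k|$.
\item[(ii)] For each $\varepsilon\in(0,1)$ there are $\beta>0$ and $k_0$, depending only on $\varepsilon$, such that
\[
k_0\le k\le N/2\quad\text{and}\quad m\le(1-\varepsilon)\frac{2k(N-k)}N\qquad\text{imply}\qquad|\mathcal R|<(1-\beta)|\mathcal S_k|.
\]
\end{enumerate}
\end{theorem}

\begin{proof}
Write the affine function as $\sprod{g,\cdot}+g_0$. Let $\widetilde A$ be $A$ with the rows $\one^T$ and $g^T$ appended. Suppose that $x\in\mathcal R$, and that $z$ is a convex combination of points of $\mathcal C\cap\mathcal S_k$ with $\widetilde Az=\widetilde Ax$. Then $z$ is feasible and $f(z)\le\sprod{g,z}+g_0=f(x)$, so $z=x$. This proves (i), because the convex hull of $\mathcal S_k$ is $\{z\in[0,1]^N:\sum_iz_i=k\}$.

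For (ii), note that $x$ is an extreme point of the cube. The same observation therefore shows that $\widetilde Ax$ is not in the convex hull of $\widetilde A(\mathcal R\setminus\{x\})$. So for each $x\in\mathcal R$, the row space of $\widetilde A$ contains a vector $u_x$ with
\begin{equation}\label{eq:expose}
\sprod{u_x,x}>\sprod{u_x,z}\qquad\text{for all }z\in\mathcal R\setminus\{x\}.
\end{equation}
Assume that $|\mathcal R|\ge(1-\beta)|\mathcal S_k|$, where $\beta\le1/16$ will be chosen below.

We first reduce the dimension to $N'=\min(N,\lceil4k/\varepsilon\rceil)\le5k/\varepsilon$. By averaging, there is a set of $N'$ coordinates such that at least a fraction $1-\beta$ of the signals of $\mathcal S_k$ supported on it lie in $\mathcal R$. Restrict $\widetilde A$, $\mathcal S_k$ and $\mathcal R$ to this set, which preserves \eqref{eq:expose}. Put $H=2k(N-k)/N\ge k$ and $H'=2k(N'-k)/N'\le2k$. Then $H'\ge(1-\varepsilon/4)H$, so $H'-(m+2)\ge\varepsilon k/2$ for $k\ge8/\varepsilon$.

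The inequalities \eqref{eq:expose} are strict. We may thus perturb $\widetilde A$, keeping its row of ones, so that its columns are distinct. We may then choose each $u_x$ with distinct entries. By Theorem \ref{thm:law}(i), $\widetilde A$ recovers at most a fraction $16e^{-\varepsilon^2k/32}$ of $\mathcal S_k$.

For $x\in\mathcal R$, let $x'$ be the indicator vector of the $k$ largest entries of $u_x$. It is the unique maximizer of $\sprod{u_x,\cdot}$ on the convex hull of $\mathcal S_k$, so $\widetilde A$ recovers $x'$. Let $2d(x)$ be the Hamming distance between $x$ and $x'$. There are $d(x)^2$ ways to move a one of $x$ from a position where $x'$ is zero to an empty position where $x'$ is one. Each move increases $\sprod{u_x,\cdot}$, and so leads out of $\mathcal R$. Any signal is reached by at most $kN'$ such moves. Hence
\[
\sum_{x\in\mathcal R}d(x)^2\le kN'\beta\,|\mathcal S_k|.
\]
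Put $\gamma=4\sqrt\beta\le1$. It follows that $2d(x)>\gamma N'$ for at most $|\mathcal S_k|/4$ signals. So at least half of $\mathcal S_k$ lies within Hamming distance $\gamma N'$ of a signal of $\mathcal S_k$ recovered by $\widetilde A$. A Hamming ball of this radius has at most $(e/\gamma)^{\gamma N'}$ elements. We conclude that
\[
\tfrac12\le16\,e^{-\varepsilon^2k/32}\,(e/\gamma)^{5\gamma k/\varepsilon}.
\]
Choose $\beta$ so small that $5\gamma\log(e/\gamma)\le\varepsilon^3/64$. Then this inequality fails for all large $k$.
\end{proof}

\subsection{Precise Statement and Proof of Theorem \ref{thm:s3}}

The matrix will be biased in the sense that $A=\frac12(\one+D)$ for a matrix $D$ of uniform random signs. Unlike in \cite{FK}, these signs are dependent.

\begin{theorem}\label{thm:robust}
For $\delta,\varepsilon\in(0,1)$ there are $c,C>0$ such that the following holds for all $N\ge C$. There is a random matrix $A\in\{0,1\}^{m,N}$ with $m\le(\delta+\varepsilon)N$ such that, for each $x_0\in[0,1]^N$ with $H(x_0)\le\delta N$, with probability at least $1-e^{-cN}$,
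\begin{equation}\label{eq:cone}
\|Aw\|_2\ge c\sqrt N\,\|w\|_2\qquad\text{for all }w\in T_{x_0}.
\end{equation}
On this event, for every $n\in\R^m$, each solution $x_*$ of \eqref{LS} with $b=Ax_0+n$ satisfies $\|x_*-x_0\|_2\le2\|n\|_2/(c\sqrt N)$.
\end{theorem}

\begin{proof}
The last statement follows as in \cite{FK}: we have $x_*-x_0\in T_{x_0}$ and $\|A(x_*-x_0)\|_2\le\|Ax_*-b\|_2+\|n\|_2\le2\|n\|_2$.

The columns of the matrix will be permuted at random. We may therefore replace $x_0$ by a uniformly random rearrangement $x$. Put $\eta=\varepsilon/14$. The constants $c,C$ depend only on $\delta$ and $\varepsilon$, and may change from line to line.

\emph{Step 1: The matrix.} Fix $L\ge2$ so large that $r=\lfloor(\delta+\eta)L\rfloor$ satisfies
\begin{equation}\label{eq:L}
r\ge\delta L+1\qquad\text{and}\qquad4\exp\Big(-\frac{(r-1-\delta L)^2}{4r}\Big)\le\frac\eta2 .
\end{equation}
Fix a prime $q\ge L^r/\eta$, and let $W=I_{q^2}\otimes V_{r,L}$. The rows of $W$ split into $r$ matrices, each of which satisfies the hypothesis of Lemma \ref{lem:sim} with $\Lambda=L^{r-1}$. Apply the lemma, replace every resulting row $a$ by $2a-\one^T$, and append the row $\one^T$. This gives a fixed sign matrix $B$ with at most $(1+\eta)rq^2$ rows, whose row space contains that of $W$. In particular, $\|Wu\|_2\le C\|Bu\|_2$ for all $u$.

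Put $s=\lceil N/(q^2L)\rceil$. Let $G_1\in\{-1,1\}^{\lceil(1+\eta)s\rceil,s}$ and $G_2\in\{-1,1\}^{\lceil3\eta N\rceil,N}$ consist of independent uniform signs, and define
\[
D=\begin{pmatrix}G_1\otimes B\\ G_2\\ -G_2\end{pmatrix},\qquad A=\tfrac12(\one+D).
\]
Only the first $N$ columns of $G_1\otimes B$ are kept, which amounts to padding vectors with zeros. For large $N$,
\[
m\le\big((1+\eta)^2(\delta+\eta)+6\eta\big)N+C\le(\delta+13\eta)N+C\le(\delta+\varepsilon)N.
\]
The last two blocks of $A$ add up to an all-one matrix, so $\sqrt{3\eta N}\,|\sprod{\one,w}|\le\sqrt2\,\|Aw\|_2$. Therefore
\begin{equation}\label{eq:bias}
\|Dw\|_2\le2\|Aw\|_2+\sqrt m\,|\sprod{\one,w}|\le C\|Aw\|_2\qquad\text{for all }w\in\R^N.
\end{equation}

\emph{Step 2: Most segments are good.} Cut $x$ into consecutive segments of length $L$. Call a complete segment \emph{good} if its value of $\alt$ is at most $r$. Let $S$ be the set of coordinates outside the good segments.

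Suppose for a moment that $x$ has i.i.d.\ entries, with probabilities $\tau(x_0)/N$ for the three kinds. The Poisson signal with parameter $L\tau(x_0)/N$ has length at least $L$ with probability at least $1/2$. In that case, its first $L$ entries are distributed like a segment. Its value of $H$ is at most $\delta L$. By Lemma \ref{lem:poisson} and \eqref{eq:L}, a complete segment fails to be good with probability at most $\eta/2$. Hoeffding's inequality gives $|S|\le\eta N+L\le2\eta N$ with probability at least $1-e^{-cN}$.

In this i.i.d.\ model, $\tau(x_0)$ is the most likely of at most $(N+1)^2$ types. Conditioning on it gives the sign pattern of a random rearrangement of $x_0$. So the bound on $|S|$ also holds for the latter, with a smaller $c$.

\emph{Step 3: The estimate.} Let $w\in T_x$. By Lemma \ref{lem:vdm} and compactness, $\|V_{r,L}u\|_2\ge c\|u\|_2$ on the cone of each good segment. The constant is uniform, since there are at most $3^L$ such cones. Apply \eqref{eq:smin} to $G_1$, and use $G_1\otimes B=(G_1\otimes I)(I_s\otimes B)$. This gives
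\[
\|w_{S^c}\|_2\le C\|(I_s\otimes W)w\|_2\le C\|(I_s\otimes B)w\|_2\le\frac{C}{\sqrt N}\|(G_1\otimes B)w\|_2 .
\]
Since $G_2$ is independent of $S$ and $|S|\le2\eta N$, \eqref{eq:smin} also applies to $(G_2)_S$. Together with $\|G_2\|\le C\sqrt N$, it yields
\[
c\sqrt N\,\|w_S\|_2\le\|(G_2)_S\,w_S\|_2\le\|G_2w\|_2+C\sqrt N\,\|w_{S^c}\|_2 .
\]
Both estimates hold for all $w\in T_x$ simultaneously, outside an event of probability $e^{-cN}$. They imply $\sqrt N\|w\|_2\le C\|Dw\|_2$, and \eqref{eq:bias} gives \eqref{eq:cone}.
\end{proof}

\subsection{Precise Statement and Proof of Theorem \ref{thm:s4}}

For very sparse signals, we place the coordinates in overlapping groups, called \emph{buckets}. A set of coordinates is a \emph{stopping set} if no bucket contains exactly one of its elements. The following lemma is a partite version of the erasure codes of Luby, Mitzenmacher, Shokrollahi and Spielman \cite{LMSS}, whose degree distribution and analysis we adapt. Such codes have been used for pooled tests in \cite{KKHNS}.

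Fix an integer $\Delta\ge3$, and put $r=\lceil k/(\Delta-2)\rceil$. Take $\Delta+3$ classes of $r$ buckets each. Every coordinate independently draws a degree $g\in\{2,\dots,\Delta\}$ with probability
\[
\frac{\Delta}{(\Delta-1)\,g\,(g-1)} .
\]
It then selects $g$ of the first $\Delta$ classes uniformly at random. It joins one uniformly random bucket in each selected class, and one in each of the last three classes.

\begin{lemma}\label{lem:peel}
As $k\to\infty$, a fixed set $K$ of $k$ coordinates contains no nonempty stopping set with probability $1-o(1)$.
\end{lemma}

\begin{proof}
At first, consider only the first $\Delta$ classes. Let $U$ be the union of the stopping sets in $K$ with respect to these classes, and put $\alpha=(\Delta-2)/(\Delta-1)<1$. Explore the incidence graph of $K$ and the buckets from a given element, to a fixed depth. As $k\to\infty$, the result converges in distribution to a tree. In this tree, the numbers of further elements of degree $g$ in the buckets are independent Poisson variables with mean
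\[
\lim_{k\to\infty}k\cdot\frac{\Delta}{(\Delta-1)g(g-1)}\cdot\frac g\Delta\cdot\frac1r=\frac{\alpha}{g-1}.
\]
Call a bucket of the tree \emph{$0$-blocked} if it has a further element. Call it \emph{$(t+1)$-blocked} if it has a further element all of whose other buckets are $t$-blocked. The probability $z_t$ of being $t$-blocked satisfies $z_0<1$ and
\[
1-z_{t+1}=\exp\Big(-\alpha\sum_{g=2}^{\Delta}\frac{z_t^{\,g-1}}{g-1}\Big)\ge(1-z_t)^\alpha .
\]
Hence $z_t\to0$. If the initial element lies in $U$ and its neighbourhood is a tree to sufficient depth, then all its buckets are $t$-blocked. So $\mathbb E|U|\le(z_t+o(1))k$ for every $t$. Consequently $|U|\le r/5$ with probability $1-o(1)$.

A stopping set in $K$ for all classes lies in $U$. If it has $s\ge1$ elements, then $s\ge2$, and it occupies at most $a=\lfloor s/2\rfloor$ buckets in each of the last three classes. These classes are independent of $U$. For a given set and a given class, this has probability at most $\binom ra(a/r)^s\le(es/(2r))^{s/2}$. If $|U|\le r/5$, the expected number of nonempty stopping sets is thus at most
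\[
\sum_{2\le s\le r/5}\Big(\frac{er}{5s}\Big)^s\Big(\frac{es}{2r}\Big)^{3s/2}\le\sum_{2\le s\le r/5}\Big(\frac sr\Big)^{s/2}.
\]
Each term on the right tends to $0$ and is at most $5^{-s/2}$, so the sum is $o(1)$.
\end{proof}

\begin{theorem}\label{thm:sparse}
Let $k\to\infty$ and $N\ge k$.
\begin{enumerate}
\item[(i)] There is a random $0/1$-matrix with at most $(1+o(1))(\minf+4k)$ rows that recovers each fixed $x_0\in[0,1]^N$ with $\min(\|x_0\|_0,\|\one-x_0\|_0)\le k$ with probability $1-o(1)$.
\item[(ii)] If $k/N^{4/5}\to\infty$, the same holds with $(2+o(1))k$ rows.
\item[(iii)] If $k\le N/2$, then $m_{0/1}(N,k)\ge(1-o(1))\max\big(\minf,\ 2k(N-k)/N\big)$.
\end{enumerate}
\end{theorem}

\begin{proof}
By Proposition \ref{prop:equiv}, it suffices in (i) and (ii) to show that each fixed set $K$ of at most $k$ coordinates satisfies, with probability $1-o(1)$,
\begin{equation}\label{eq:nsp}
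Aw=0\quad\text{and}\quad w_j\ge0\text{ for all }j\notin K\qquad\Longrightarrow\qquad w=0 .
\end{equation}
Enlarging $K$, we may assume $|K|=k$.

(i) Fix $\Delta$ and use the buckets described above. Put
\[
\Lambda=\lfloor\sqrt k/\log k\rfloor,\qquad L=(N/k)\log^2k .
\]
The size of a bucket is binomial with mean at most $\Delta N/k$. By Chernoff's bound, for large $k$ it exceeds $L$ with probability at most $2^{-L}$. So with probability $1-o(1)$, no bucket has more than $L$ elements.

Let $d\ge3$ be the least integer with $\Lambda^{d-2}\ge dL$. Minimality gives $(d-3)\log\Lambda\le\log d+\log L$. Since $\log\Lambda\sim\frac12\log k$, this implies
\begin{equation}\label{eq:d}
d+1\le(1+o(1))\Big(\frac{2\log(N/k)}{\log k}+4\Big).
\end{equation}
As in Behrend's construction \cite{Beh}, some sphere centered at $0$ contains at least $\Lambda^d/(d\Lambda^2)\ge L$ points of $\{1,\dots,\Lambda\}^d$. Let $\rho$ be its radius. In each bucket $Q$, label the coordinates $j\in Q$ by distinct such points $u_j$. (If $|Q|>L$, label arbitrarily.) Take the $d+1$ measurements
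\[
\sum_{j\in Q}w_j\qquad\text{and}\qquad\sum_{j\in Q}w_j\,u_j .
\]

Suppose that all these measurements vanish and that $w\ge0$ outside $K$. We claim that $\{j:w_j<0\}$ is a stopping set. If a bucket $Q$ contained exactly one index $i$ with $w_i<0$, then
\[
0=\sum_{j\in Q}w_j\big(\rho^2-\sprod{u_i,u_j}\big)=\frac12\sum_{j\in Q\setminus\{i\}}w_j\,\|u_i-u_j\|_2^2 .
\]
This forces $w_j=0$ on $Q\setminus\{i\}$, and then $w_i=0$, a contradiction. By Lemma \ref{lem:peel}, with probability $1-o(1)$ every such $w$ is nonnegative. Every coordinate lies in some bucket, so $w=0$, which is \eqref{eq:nsp}.

The buckets of one class are disjoint. Our measurements therefore form $(\Delta+3)(d+1)$ matrices as in Lemma \ref{lem:sim}, each with $r$ rows, and $\Lambda=o(\sqrt r)$. They can be replaced by a $0/1$-matrix with
\[
(1+o(1))\,\frac{\Delta+3}{\Delta-2}\,k\,(d+1)
\]
rows. All estimates are uniform in $N$. Letting $\Delta\to\infty$ slowly and using \eqref{eq:d} proves (i).

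(ii) Fix $\varepsilon\in(0,1)$ and an integer $\lambda\ge2\varepsilon^{-4}$. Put
\[
s=\lceil(1+\varepsilon)\lambda\rceil,\qquad\eta=\frac{\varepsilon^2}{2s\lambda},\qquad r=\lceil k/\lambda\rceil,\qquad L=\lceil N/r\rceil .
\]
Place the coordinates by a uniformly random injection into $r$ disjoint buckets with $L$ slots each. If $j$ receives slot number $a\in[L]$, put $t_j=a/L$. Call a bucket \emph{good} if it contains at most $s$ elements of $K$ and their values $t_j$ are at least $\eta$ apart.

For a given element of $K$, the number of other elements of $K$ in its bucket is hypergeometric, with mean and variance at most $\lambda$. By Chebyshev's inequality, it is at least $s$ with probability at most $\varepsilon^2/2$. The expected number of pairs in $K$ that share a bucket and are less than $\eta$ apart is at most
\[
\binom k2\frac{2\eta L}{rL-1}\le k\lambda\eta .
\]
So the set $K'$ of elements of $K$ outside the good buckets satisfies $\mathbb E|K'|\le\varepsilon^2k/2+sk\lambda\eta=\varepsilon^2k$. Hence $|K'|\le\varepsilon k$ with probability at least $1-\varepsilon$.

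Let $\Lambda=C_0L^2$, for an integer $C_0$ to be chosen. In each bucket $Q$, take the rounded Vandermonde measurements
\[
\sum_{j\in Q}\lfloor\Lambda\,t_j^{\,i}\rfloor\,w_j,\qquad0\le i\le2s .
\]
Suppose that they vanish on a good bucket $Q$, and that $w\ge0$ on $Q\setminus K$. Write $\|P\|$ for the sum of the absolute values of the coefficients of a polynomial $P$. Then
\[
\Big|\sum_{j\in Q}P(t_j)\,w_j\Big|\le\frac{\|P\|}{\Lambda}\,\|w_Q\|_1\qquad\text{whenever }\deg P\le2s .
\]
First take $P(t)=\prod_{i\in Q\cap K}(t-t_i)^2$, so that $\|P\|\le4^s$. For $j\in Q\setminus K$, at most one of the $t_i$ is at distance less than $\eta/2$ from $t_j$. Thus $P(t_j)\ge(\eta/2)^{2s}L^{-2}$, and
\[
\|w_{Q\setminus K}\|_1\le(4/\eta)^{2s}\,C_0^{-1}\,\|w_Q\|_1 .
\]
Next take the Lagrange polynomials of the nodes $t_i$, $i\in Q\cap K$. They satisfy $\|P\|\le(2/\eta)^s$, and so
\[
|w_i|\le(2/\eta)^s\big(\|w_{Q\setminus K}\|_1+C_0^{-1}\|w_Q\|_1\big),\qquad i\in Q\cap K .
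\]
If $C_0$ is large in terms of $s$ and $\eta$, these bounds give $\|w_Q\|_1\le\frac12\|w_Q\|_1$, that is, $w_Q=0$.

A kernel vector that is nonnegative outside $K$ is therefore nonnegative outside $K'$. Append an independent matrix from (i), designed for sparsity $\lceil\varepsilon k\rceil$. It has at most $5\varepsilon k$ rows for large $k$. With it, \eqref{eq:nsp} holds with probability at least $1-\varepsilon-o(1)$.

Finally, $\Lambda=O((N/k)^2)=o(\sqrt r)$, because $k/N^{4/5}\to\infty$. By Lemma \ref{lem:sim}, the weighted measurements can be replaced by $(1+o(1))(2s+1)r\le(2+4\varepsilon)k$ rows of zeros and ones. Letting $\varepsilon\to0$ slowly proves (ii).

(iii) The bound by $2k(N-k)/N$ follows from Theorem \ref{thm:law}(i). The bound by $\minf$ is that of \cite{Dja}, and we include a short proof. Let $A$ be a $0/1$-matrix that recovers at least half of $\mathcal S_k$, and let $x$ be uniform on $\mathcal S_k$. Each entry of $Ax$ is hypergeometric with variance at most $k/4$. By Markov's inequality, $Ax$ lies in a fixed ball of radius $\sqrt{mk}$ with probability at least $3/4$.

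By volume, this ball contains at most $(C\sqrt k)^m$ integer points, with $C$ absolute. Recovered signals have distinct measurements. Hence
\[
\tfrac14(N/k)^k\le\tfrac14|\mathcal S_k|\le(C\sqrt k)^m,
\]
which gives $m\ge(1-o(1))\minf$.
\end{proof}

Theorem \ref{thm:s4} now follows. A random matrix that recovers each signal of $\mathcal S_k$ with probability $1-o(1)$ has a realization that recovers a fraction $1-o(1)$ of $\mathcal S_k$. So parts (i) and (iii) give the two-sided bound. For the last assertion, pass to subsequences along which $k/N$ converges. If the limit is positive, the upper bound comes from Theorem \ref{thm:robust}. If it is zero, then $2k(N-k)/N\sim2k$, and the upper bound comes from part (ii).

\end{document}
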